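# The Price of Optimism in Continuous Control with Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that controls many related systems can learn a decoder, which turns the context of an unseen system into a model of it. We consider the linear quadratic regulator (LQR) with $d$ states, $d'\le d$ inputs, contexts of dimension $p$, and $K$ episodes of length $H$. Du, Wang, Wang and Yang (2019) learned the decoder by optimism over a confidence set, with regret $\widetilde O(p\sqrt K)$ for fixed $d$ and $H$. We prove that no refinement of their confidence set, whatever its shape, improves this rate: the regret remains $\Omega(p\sqrt{d'KH})$ on stable, well-conditioned systems with i.i.d. contexts. On the same class, an algorithm without optimism has regret $\widetilde O(\sqrt{dd'pKH})$.

We also determine what the extra regret buys. If an agent has regret $\mathcal R$ and certifies the suboptimality of its policies at every context, its certificates sum to $\Omega(d'p^2KH/\mathcal R)$. One efficient algorithm attains this trade-off, up to logarithms, everywhere between the two regret rates.

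## 1 Introduction

A person about to lift an unfamiliar box estimates its weight by looking at it. Making an estimate that is usually good takes little experience. Being sure that it is good for this particular box takes more. We show that this distinction determines how well optimistic algorithms can learn to control.

Du et al. (2019) modeled the estimate by a linear decoder that maps a context to the dynamics of an LQR. Their algorithm keeps a confidence set of decoders and, in each environment, follows the one that promises the lowest cost. Their Proposition 4.1 bounds its regret by $d^{1/2}p\sqrt{KH}$, times logarithms and a polynomial in $H$ and certain norm bounds. A description of a system can be far larger than its state, so the dependence on $p$ matters. A factor $\sqrt p$ in the bound comes from the radius of the confidence ellipsoid, which suggests the following question.

> **Can a better confidence set give a decoder with better dependence on the context dimension?**

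We answer in the negative and identify what has to be given up.

- **Optimism cannot be improved.** Any valid confidence set inside the usual ellipsoid leads to regret $\Omega(p\sqrt{d'KH})$ (Theorem 4.1). For $d'=d$ this is the rate displayed by Du et al. The bound concerns the regret actually incurred.
- **Other algorithms do better.** Certainty equivalence with random perturbations has regret $\widetilde O(\sqrt{dd'pKH})$ (Theorem 4.3). Optimism therefore loses a factor $\sqrt{p/d}$, up to logarithms, even with two states and one input.
- **The improvement costs certificates.** Du et al. close by asking for guarantees in the style of the policy certificates of Dann et al. (2019). We find the optimal trade-off between regret and optimality certificates (Theorems 4.2 and 4.3). For fixed $d$ and $H$, it runs from regret $\sqrt{pK}$ with certificates summing to $p^{3/2}\sqrt K$, to the point where both equal $p\sqrt K$.

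Both lower bounds have the same cause. A random context is almost orthogonal to the error of the decoder, so the error is nearly harmless. However, we construct a context that is aligned with the error and has, from the agent's point of view, exactly the distribution of a random one. An agent whose claims must survive the aligned context has to treat ordinary contexts as if they were aligned.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the lower bounds and the matching algorithm, and Section 5 concludes. The proofs are in the appendix.

## 2 Related Work

Abbasi-Yadkori and Szepesvári (2011) obtained $\sqrt T$ regret over $T$ steps of a single LQR by optimism. Certainty equivalence with random inputs also attains this rate (Mania et al., 2019), with optimal dimension dependence (Simchowitz and Foster, 2020). Abeille and Lazaric (2020) asked whether random exploration is inherently better than confidence-based exploration. Their question concerns a single system; we show that the answer is yes once there are contexts. Wagenmaker et al. (2021) proved that low regret limits the accuracy of the final controller. Our trade-off concerns the accuracy that can be *certified*, which is polynomially worse than the accuracy achieved.

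Optimism is known to fail in other senses. It is not asymptotically instance-optimal in linear bandits (Lattimore and Szepesvári, 2017), and we follow that work in considering arbitrary subsets of the standard ellipsoid. It also fails for some nonlinear classes (Foster et al., 2018) and for sparse high-dimensional bandits (Hao et al., 2021). Xu (2026) separates a specific LinUCB rule from the minimax rate when the dimension equals the horizon. Zhang et al. (2026) give gap-dependent lower bounds for ellipsoidal optimism, and Lattimore (2023) shows that self-normalized bounds are unimprovable under adaptive designs in continuous time. We know of no earlier minimax separation in LQR that holds for every shape of confidence set.

We borrow several ideas. Jin (2026) hides the normalized error of a Gaussian posterior among independent Gaussian actions, to prove regret lower bounds for bandits with adaptive action sets. Our coupling is a relative of that construction. It uses Marton's inequality in place of a Gaussian posterior, and the adversarial context is never played. A small input matrix of unknown sign appears in the lower bound of Cassel et al. (2020). Our upper bound combines the perturbation method of Simchowitz and Foster (2020), the operator-norm confidence set of Kakade et al. (2020), and the use of cumulative prediction error as in Foster and Rakhlin (2020).

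## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Throughout, $H\ge3$, $d\ge2$ and $1\le d'\le d\le p$. We set $H'=H-2$ and, from now on, $T=KH'$.

**Finite Horizon Linear Quadratic Regulator.** A model $M=[A,B]$ has dynamics $x_{h+1}=Ax_h+Bu_h+w_{h+1}$, with $x_h\in\mathbb R^d$ and $u_h\in\mathbb R^{d'}$. The noise is i.i.d. with mean zero and identity covariance. A policy $\pi$, possibly randomized and history dependent, has cost
$$J^\pi(M)=\mathbb E\Big[\sum_{h<H}(x_h^\top Q_hx_h+u_h^\top R_hu_h)+x_H^\top Q_Hx_H\Big].$$
The minimum $J^*(M)$ is attained by $u_h=K_h(M)x_h$, where $P_H=Q_H$ and
$$\begin{gathered}\Gamma_h=R_h+B^\top P_{h+1}B,\qquad K_h=-\Gamma_h^{-1}B^\top P_{h+1}A,\qquad L_h=A+BK_h,\\ P_h=Q_h+K_h^\top R_hK_h+L_h^\top P_{h+1}L_h.\end{gathered}\tag{1}$$
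Completing the square in the Bellman equation gives
$$\operatorname{gap}(\pi,M):=J^\pi(M)-J^*(M)=\sum_{h<H}\mathbb E\big\|\Gamma_h^{1/2}(u_h-K_hx_h)\big\|^2.\tag{2}$$

**Learning to Control LQR with Contexts.** A context is a block matrix $\Psi=\operatorname{diag}(C,D)$ with $C\in\mathbb R^{p\times d}$ and $D\in\mathbb R^{p\times d'}$. In episode $k$ the agent observes $\Psi^{(k)}$, drawn independently from a distribution $\mu$. It then runs a policy $\pi^{(k)}$ on $M_*^{(k)}=\Theta_*\Psi^{(k)}$, where the decoder $\Theta_*\in\mathbb R^{d\times2p}$ is unknown. Its regret is $\sum_{k\le K}\operatorname{gap}(\pi^{(k)},M_*^{(k)})$.

The history $\mathcal H_k$ consists of the contexts, states and actions before episode $k$. Put $y_h=(x_h,u_h)$ and $z_h=\Psi y_h$. With sums over all transitions in $\mathcal H_k$, the design matrix and ridge estimate are
$$V^{(k)}=I+\sum z_hz_h^\top,\qquad \widehat\Theta^{(k)}=\Big(\sum x_{h+1}z_h^\top\Big)(V^{(k)})^{-1}.$$

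**Definition 3.1 (Sound claims).** Suppose that after seeing each context the agent makes a claim about $\Theta_*$. Its claims are *sound* on a family of decoders if, for every $\Theta_*$ in the family and every $k\le K$, the $k$-th claim is true with probability at least $0.95$ in the following experiment. The first $k-1$ contexts are i.i.d. from $\mu$. The $k$-th is chosen from $\operatorname{supp}(\mu)$ by an arbitrary randomized rule depending on $\Theta_*$ and $\mathcal H_k$.

**Definition 3.2 (Optimism and certificates).** An agent is *optimistic* if it selects a model $\widetilde M^{(k)}=[\widetilde A,\widetilde B]$, plays $u_h=K_h(\widetilde M^{(k)})x_h$, and the claims $J^*(\widetilde M^{(k)})\le J^*(M_*^{(k)})$ are sound. An agent is *certifying* if it announces an arbitrary policy $\pi^{(k)}$ and a number $\epsilon_k\ge0$, and the claims $\operatorname{gap}(\pi^{(k)},M_*^{(k)})\le\epsilon_k$ are sound.

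**Remark 3.1.** Suppose a set $\mathcal C^{(k)}$ is built before the $k$-th context and contains $\Theta_*$ with probability $0.95$ under i.i.d. contexts. Then any claim that holds throughout $\mathcal C^{(k)}$ is sound. In particular, minimizing $J^*(\Theta\Psi^{(k)})$ over any such set is optimistic. Guarantees that hold for adaptively chosen contexts are also sound. Soundness only constrains the agent: our lower bounds always measure performance under i.i.d. contexts.

## 4 Main Results

All results concern the following class.

**Assumption 4.1.** For a constant $\kappa\ge1$:

- $I\preceq Q_h,R_h\preceq\kappa I$, and the fixed initial state satisfies $\|x_1\|\le\kappa$;
- $\|\Theta_*\|\le\kappa$, and every context satisfies $\|\Psi\|\le\kappa$ and $\sum_{j\ge0}\|A^j\|\le\kappa$;
- the noise is $\kappa$-sub-Gaussian in every direction, and $\|w_h\|\le\kappa\sqrt d$.

Our hard instances have $\kappa=3$. With actions confined to a ball of radius $O(\sqrt d)$, they also satisfy the assumptions of Du et al., with $c_q,c_w=O(1)$ and $c_x,c_\Theta=O(\sqrt d)$. The lower bounds need no constraint on actions. Members of a hard family differ only in $\Theta_*$, and the agent may know the family, $\mu$ and the noise law.

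### 4.1 Lower Bounds

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, whenever $d\le cp$ and $d'p^2\le cK$, some finite family of instances has the following property. Consider an optimistic agent that satisfies one of two conditions.*

*(a) It uses $\widetilde M^{(k)}=\widetilde\Theta^{(k)}\Psi^{(k)}$ and, on every member and for every $k$, with probability at least $0.95$,*
$$\big\|(\widetilde\Theta^{(k)}-\Theta_*)(V^{(k)})^{1/2}\big\|_F^2\le\beta:=c\min\Big\{p^2,\sqrt{KH/(d'p^2)}\Big\}.$$

*(b) Its models use the true matrix $A$ and satisfy $\|\widetilde B\|\le1$.*

*Then on some member of the family,*
$$\mathbb E[\mathrm{Regret}]\ge c\,p\sqrt{d'KH}.$$

The ellipsoid of Du et al. has squared radius $O(dp\log(KH))$. Condition (a) therefore holds for their algorithm, and for every valid confidence set inside their ellipsoid, once $p/(d\log(KH))$ and $K/p^7$ exceed a constant. Here we mean the algorithm that plays the optimistic decoder, as in their proof; their pseudocode names the ridge estimate at that step. For fixed $d$ and $H$, their regret bound is thus tight up to logarithms for all these algorithms.

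Condition (b) involves no ellipsoid. The role of both conditions is to exclude models that are optimistic in name only. For example, in a one-step scalar problem with unit costs, $(a,b)$ and $(a,1/b)$ give the same controller but different optimal costs. The next theorem needs no such condition.

**Theorem 4.2.** *Let $K\ge p^3$ and $\mathcal R\ge d'\sqrt{pKH}$. Some finite family of instances has the following property. If a certifying agent has expected regret at most $\mathcal R$ on every member, then on a uniformly random member,*
$$\mathbb E[\epsilon_k]\ge c\,\frac{d'p^2H}{\mathcal R}\qquad\text{for every }k\le K,$$
*where $c>0$ is absolute. In particular, $\mathbb E\sum_k\epsilon_k\ge c\,d'p^2KH/\mathcal R$ on some member.*

Taking $\mathcal R=p\sqrt{d'KH}$ shows that regret and certificates cannot both be of smaller order than $p\sqrt{d'KH}$. At this regret, an expected certificate of $\epsilon$ on the last environment requires $K=\Omega(d'p^2H/\epsilon^2)$. For $d'=d$, this matches the factor $dp^2/\epsilon^2$ in Theorem 4.1 of Du et al.

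### 4.2 Algorithm and Analysis

The matching algorithm has one tuning parameter $\sigma$. The constants $\kappa_1,\kappa_2,\kappa_3$ depend only on $\kappa$. The vectors $\xi_h$ are independent and uniform on $\{\pm1\}^{d'}$, and $\operatorname{clip}$ is projection onto the ball of radius $\kappa_1\sqrt d$.

> **Algorithm 1 (Certainty equivalence with certificates).**
> Given $\sigma\in(0,1]$ and $\delta\in(0,0.05]$, set $\ell=\log(KH/\delta)$ and $\tau=1/(\kappa_2(p\ell+dH))$. In episode $k$:
>
> 1. Compute $\widehat M=\widehat\Theta^{(k)}\Psi^{(k)}$ and $\omega_k=\|(V^{(k)})^{-1/2}\Psi^{(k)}\|_F^2$.
> 2. If $\omega_k>\tau$, the episode is *unfamiliar*. Announce $\epsilon_k=\kappa_3dH$ and play $u_h=\xi_h$.
> 3. Otherwise it is *familiar*. Announce $\epsilon_k=\kappa_3H(p\ell\omega_k+\sigma^2d')$ and play $u_h=\operatorname{clip}(K_h(\widehat M)x_h)+\sigma\xi_h$.

Below, $\lesssim$ and $\gtrsim$ hide factors that depend only on $\kappa$.

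**Theorem 4.3.** *Under Assumption 4.1, even with adaptively chosen contexts, all certificates of Algorithm 1 are true with probability at least $1-\delta$. With $b_0=dp\ell(p\ell+dH)$,*
$$\mathbb E[\mathrm{Regret}]\lesssim\sigma^2d'KH+\frac{dp\ell}{\sigma^2}+b_0,\qquad \mathbb E\sum_k\epsilon_k\lesssim\sigma^2d'KH+\frac{p^2\ell^2}{\sigma^2}+b_0.$$

Suppose that $K\ge dp(p+dH)^2$ and
$$\sqrt{dd'pKH}\le\mathcal R\le p\sqrt{d'KH}.$$
The choice $\sigma^2=\mathcal R/(d'KH)$ gives regret $\widetilde O(\mathcal R)$ and certificates summing to $\widetilde O(d'p^2KH/\mathcal R)$. Theorem 4.2 is therefore tight in every parameter on this range, up to logarithms. The left endpoint gives the separation from Theorem 4.1.

### 4.3 The Hard Family

Let $m=\min\{d',\lfloor d/2\rfloor\}$, so that $d'/3\le m\le d'$, and let $N=mp$. Fix $\eta\in(0,1]$. Take $Q_h=I$, $R_h=I$ and $x_1=0$. The noise coordinates are independent, with density $a^{-1}\cos^2(\pi w/2a)$ on $[-a,a]$. The choice $a=(1/3-2/\pi^2)^{-1/2}<3$ makes their variance one.

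Let $s$ and $q$ be the first two blocks of $m$ state coordinates, and let $\bar u$ be the first $m$ input coordinates. The dynamics are
$$q_{h+1}=\tfrac12s_h+G\bar u_h+\text{noise},$$
and every other state coordinate is pure noise. This fixes $A$.

To draw a context, take a fair bit $\iota\in\{0,1\}$ and a uniform $Z\in\{\pm1\}^{m\times p}$, and set
$$C=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad D=\big[\,\iota\eta Z^\top/\|Z\|,\ 0\,\big].$$
The family $\mathcal F_\eta$ has one decoder $\Theta_S$ for each $S\in\{\pm1\}^{m\times p}$. Its left half is $[A,0]$. Its right half has $S/\sqrt N$ in the rows of $q$ and zeros elsewhere. Thus
$$G=\frac{\iota\eta\,SZ^\top}{\sqrt N\,\|Z\|},\qquad\|G\|_F\le\eta.\tag{3}$$

Both lower bounds follow from the next proposition. The agent's *output* in an episode consists of its policy, its claim, and its model if it has one.

**Proposition 4.1.** *Let $\gamma=10^{-6}$, $\mathcal R\ge m\sqrt{pT}$ and $\eta^2=\gamma mp^2/\mathcal R\le1$. Suppose an agent makes sound claims and has expected regret at most $\mathcal R$ throughout $\mathcal F_\eta$. Run it with uniform $S$ and i.i.d. contexts, and fix $k\le K$. The triple formed by $\mathcal H_k$, $\Psi^{(k)}$ and the $k$-th output can be coupled with sign matrices $S^+,S^-$ so that, with probability at least $1/3$:*

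1. *the $k$-th claim is true for both $\Theta_{S^+}$ and $\Theta_{S^-}$;*
2. *their matrices (3) at the context $\Psi^{(k)}$ satisfy $\|G^+\|_F\ge\eta/16$ and $\|G^+-G^-\|_F\ge\eta/8$.*

## 5 Conclusion

The linear dependence on $p$ in the bound of Du et al. cannot be removed by sharpening the confidence set. It can be reduced to $\sqrt p$ by abandoning optimism, and each factor saved in regret is then lost in the certificates.

Two limits of scope remain. The upper bound uses stability and well-conditioned costs. The lower bounds do not cover agents that are optimistic only at most contexts, or only with constant probability. It would be interesting to know whether the sampling heuristic in the experiments of Du et al. beats the exact optimization that it approximates.

## A Proof of Main Results

We first derive Theorems 4.1 and 4.2 from Proposition 4.1. The proposition is proved in Section A.2, and Theorem 4.3 in Section A.3.

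Let $\mathcal E=\mathbb E\sum_{k,h}\|u_h^{(k)}\|^2$ be the agent's total input energy, with $S$ uniform and contexts i.i.d.

**Lemma A.1.** *In the hard family, the optimal policy is $\bar u_h=Fs_h$, with all other inputs zero, where $F=-\frac12(I+G^\top G)^{-1}G^\top$. We have $\|F+\frac12G^\top\|_F\le\eta^3/2$ and*
$$J^*(M)\le(H-1)d+H'\big(m/4-\|G\|_F^2/8\big).\tag{4}$$
*Every policy satisfies*
$$\mathbb E\sum_h\|u_h\|^2\le2\operatorname{gap}(\pi,M)+H'\|G\|_F^2/2.\tag{5}$$
*If the expected regret is at most $\mathcal R$ throughout $\mathcal F_\eta$, then*
$$\mathcal E\le2\mathcal R+T\eta^2m/(2p).\tag{6}$$

*Proof.* The cost of any policy is
$$(H-1)d+\sum_{h<H}\mathbb E\big[\|u_h\|^2+\|s_h/2+G\bar u_h\|^2\big].$$
Actions do not affect $s_h$, so we may minimize each term separately. Since $s_1=0$, this gives $F$ and
$$J^*=(H-1)d+\tfrac{H'}4\operatorname{tr}(I+GG^\top)^{-1}.$$
Now (4) follows from $1/(1+t)\le1-t/2$ on $[0,1]$. The bound on $F+\frac12G^\top$ follows from $\|I-(I+G^\top G)^{-1}\|\le\eta^2$.

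Inequality (5) follows from (2), $\Gamma_h\succeq I$ and $\|F\|_F\le\|G\|_F/2$. Finally, $\mathbb E_S\|SZ^\top\|_F^2=mN$ and $\|Z\|^2\ge p$. Hence $\mathbb E\|G\|_F^2\le\eta^2m/p$, and summing (5) gives (6). ∎

Call a model $\widetilde M=[\widetilde A,\widetilde B]$ *tame* if $\|\widetilde B\|\le1$ and $\|\widetilde A-A\|_F\le2^{-12}\eta^2/\sqrt m$. A tame model can promise a low cost only by using its inputs.

**Lemma A.2.** *Let $M$ be a model of the hard family with $\|G\|_F\ge\eta/16$. If $\widetilde M$ is tame and $J^*(\widetilde M)\le J^*(M)$, then*
$$\sum_{h=2}^{H-1}\|K_h(\widetilde M)\|_F^2\ge2^{-15}H'\eta^2.\tag{7}$$

*Proof.* Since $\|A\|_F^2=m/4$, the cost of the zero policy in $\widetilde M$ is
$$J^0=\sum_{h=2}^H\sum_{j=0}^{h-2}\|\widetilde A^j\|_F^2\ge(H-1)d+H'\big(m/4-\sqrt m\,\|\widetilde A-A\|_F\big).$$
By (4) and tameness,
$$J^0-J^*(\widetilde M)\ge(2^{-11}-2^{-12})H'\eta^2=2^{-12}H'\eta^2.$$

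On the other hand, $\|\widetilde A\|\le3/4$. In $\widetilde M$, both the state covariances and the cost-to-go matrices of the zero policy are therefore at most $\frac{16}7I$. It follows that $P_h(\widetilde M)\preceq\frac{16}7I$ and $\Gamma_h(\widetilde M)\preceq\frac{23}7I$. Applying (2) to the zero policy in $\widetilde M$, with $x_1=0$, gives
$$J^0-J^*(\widetilde M)\le8\sum_{h=2}^{H-1}\|K_h(\widetilde M)\|_F^2.\qquad∎$$

**Proof of Theorem 4.1.** Set $c_1=2^{-11}\sqrt\gamma$, $\mathcal R=c_1p\sqrt{mT}$ and
$$\eta^2=\gamma mp^2/\mathcal R=(\gamma/c_1)\,p\sqrt{m/T}.$$
We take $c$ small in terms of $c_1$ and $\gamma$. The hypotheses then give $m/p\le c_1^2$, hence $\mathcal R\ge m\sqrt{pT}$, and also $\eta\le1/2$. Suppose for contradiction that the expected regret is at most $\mathcal R$ throughout $\mathcal F_\eta$.

We first show that for $k>K/2$, the model $\widetilde M^{(k)}$ is tame with probability at least $0.9$. Under (b) this is immediate.

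Under (a), let $\Sigma$ be the sum of $x_hx_h^\top$ over $h<H$ in the earlier episodes with $\iota=0$. In these episodes the states do not depend on the actions, and $\|x_h\|^2\le21d$. So $\Sigma$ is a sum of $k-1\ge K/3$ i.i.d. matrices, each with mean at least $H'I/2$ and Frobenius norm at most $21dH'$. Chebyshev's inequality gives
$$\Pr\big[\|\Sigma-\mathbb E\Sigma\|_F>(k-1)H'/4\big]\le\frac{(84d)^2}{k-1}\le0.05.$$
Thus, with probability at least $0.9$, both $\Sigma\succeq(T/12)I$ and the inequality in (a) hold.

In episodes with $\iota=0$ we have $(\widetilde\Theta^{(k)}-\Theta_*)z_h=(\widetilde A-A)x_h$, because $C$ never changes. Also $V^{(k)}\succeq I$ and $\|D\|\le\eta$. On the event above, therefore,
$$\|\widetilde A-A\|_F^2\le\frac{12\beta}T\le\frac{12cp^2}T,\qquad\|\widetilde B\|\le\eta(1+\sqrt\beta).$$
Since $\eta^4/m=(\gamma/c_1)^2p^2/T$ and $\eta^2\beta\le\sqrt3\,c\gamma/c_1$, the model is tame when $c$ is small.

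Now apply Proposition 4.1, and then Lemma A.2 with $M=\Theta_{S^+}\Psi^{(k)}$. Tameness and (7) are properties of the output alone, so their probabilities are the same in the coupling and in the actual run. Hence (7) holds in the actual run with probability at least $1/3-0.1>1/5$, for every $k>K/2$.

For $h\ge2$, the state contains fresh noise with identity covariance. Given the start of the episode, we thus have $\mathbb E\|u_h\|^2\ge\|K_h(\widetilde M^{(k)})\|_F^2$. Summing over $k>K/2$ gives $\mathcal E\ge2^{-19}T\eta^2$. But (6) gives
$$\mathcal E\le\Big(\frac{2c_1^2}\gamma+\frac m{2p}\Big)T\eta^2\le2^{-20}T\eta^2,$$
a contradiction. Since $mT\ge d'KH/9$, the theorem follows. ∎

For certificates, we need to know that no policy serves both alternatives, even if it adapts within the episode.

**Lemma A.3.** *Let $H'\eta^4\le\gamma^2$, and let $M^\pm$ be models of the hard family with $\|G^+-G^-\|_F\ge\eta/8$. Every policy $\pi$ satisfies*
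$$\max_\pm\operatorname{gap}(\pi,M^\pm)\ge2^{-13}H'\eta^2.$$

*Proof.* We may assume that both gaps are at most $H'\eta^2$. By (5), the expected energy in either model is at most $3H'\eta^2$. Let $\mathbb P^\pm$ be the laws of the trajectory. Lemma A.4 below bounds its mutual information with a uniformly chosen sign by $\frac13(2\eta)^2\cdot3H'\eta^2\le4\gamma^2$. By Pinsker's inequality this information is at least $\mathrm{TV}^2/2$, where $\mathrm{TV}$ is the total variation distance between $\mathbb P^+$ and $\mathbb P^-$. In particular, $\mathrm{TV}\le1/36$.

Let $X=\sum_{h=2}^{H-1}\|(F^+-F^-)s_h\|^2$, which has the same law in both models. Lemma A.1 gives $\|F^+-F^-\|_F\ge\eta/16-\eta^3\ge\eta/32$, so $\mathbb EX\ge2^{-10}H'\eta^2$. Moreover, $X$ is a positive semidefinite quadratic form in independent centered variables with variance one and fourth moment at most $9$. Hence $\mathbb EX^2\le9(\mathbb EX)^2$. By Cauchy–Schwarz,
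$$\int X\,d(\mathbb P^+\wedge\mathbb P^-)\ge\mathbb EX-\sqrt{\mathrm{TV}\cdot\mathbb EX^2}\ge\tfrac12\mathbb EX.$$
On every trajectory, $X\le2\sum_\pm\sum_h\|\bar u_h-F^\pm s_h\|^2$. By (2), the integral is therefore at most $4\max_\pm\operatorname{gap}(\pi,M^\pm)$. ∎

**Proof of Theorem 4.2.** Take $\mathcal F_\eta$ with $\eta^2=\gamma mp^2/\mathcal R$. Since $\mathcal R\ge m\sqrt{pT}$, we have $H'\eta^4\le\gamma^2p^3/K\le\gamma^2$. On the event of Proposition 4.1, $\epsilon_k$ bounds the gap of $\pi^{(k)}$ in both models $M^\pm$. Lemma A.3 gives
$$\mathbb E\epsilon_k\ge\tfrac13\,2^{-13}H'\eta^2=\tfrac13\,2^{-13}\gamma\,\frac{mp^2H'}{\mathcal R}.$$
Finally, $mH'\ge d'H/9$. ∎

### A.1 Useful Information and Concentration Bounds

**Theorem A.1 (Marton, 1986).** *Every law $\nu$ on $\{\pm1\}^N$ has a coupling with the uniform law under which the expected Hamming distance is at most $\sqrt{\frac N2\mathrm{KL}(\nu\,\|\,\mathrm{unif})}$.*

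The coupling is built one coordinate at a time from maximal couplings, so it depends measurably on $\nu$.

**Theorem A.2 (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1).** *Let $z_t$ be predictable vectors, let $\zeta_t$ be adapted and conditionally $\kappa$-sub-Gaussian scalars, and let $V_t=I+\sum_{i\le t}z_iz_i^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|V_t^{-1/2}\sum_{i\le t}\zeta_iz_i\Big\|^2\le2\kappa^2\log\big(\det(V_t)^{1/2}/\delta\big).$$

**Lemma A.4.** *Consider a trajectory of one or more episodes with the noise of Section 4.3. Suppose a binary variable $b$ enters only through the transition means, and that the two possible means at step $t$ differ by a vector $v_t$ determined by the past. Then*
$$I(b;\mathrm{trajectory})\le\tfrac13\,\mathbb E\sum_t\|v_t\|^2.$$

*Proof.* Apply the chain rule over time. Contexts and actions carry no information about $b$ given the past. For a transition, let $f_0,f_1$ be the two conditional densities and put $\bar f=(f_0+f_1)/2$. Whatever the conditional law of $b$, the information gained is at most
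$$\max_i\mathrm{KL}(f_i\|\bar f)\le\max_i\chi^2(f_i\|\bar f)=\frac12\int\frac{(f_0-f_1)^2}{f_0+f_1}\le\int\big(\sqrt{f_0}-\sqrt{f_1}\big)^2.$$
The square root of the noise density $f$ is Lipschitz and compactly supported. Integrating its derivative along the shift bounds the last integral by
$$\int\langle v_t,\nabla\sqrt f\rangle^2=\frac{\pi^2}{4a^2}\|v_t\|^2=\frac{\pi^2/3-2}4\|v_t\|^2\le\frac{\|v_t\|^2}3.\qquad∎$$

### A.2 Proof of Proposition 4.1

*Step 1: low regret reveals little about $S$.* The entries of $S$ are independent, so
$$I(S;\mathcal H_k)\le\sum_{i,j}I(S_{ij};\mathcal H_k\mid S_{-ij}),$$
where $S_{-ij}$ denotes the other entries. Flipping $S_{ij}$ shifts a transition mean by a vector of length $2|(Du)_j|/\sqrt N$. The squares of these lengths sum to $4m\|Du\|^2/N\le4\eta^2\|u\|^2/p$. Lemma A.4, (6) and $\mathcal R^2\ge m^2pT$ give
$$I(S;\mathcal H_k)\le\frac{4\eta^2}{3p}\Big(2\mathcal R+\frac{T\eta^2m}{2p}\Big)\le\frac83\gamma N+\frac23\gamma^2N\le3\gamma N.$$

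*Step 2: the coupling.* Draw $\mathcal H_k$ from its marginal law. Let $\Pi$ be the coupling from Theorem A.1 between the posterior of $S$ given $\mathcal H_k$ and the uniform law. Draw $Z$ and $\iota$ uniformly and independently of $\mathcal H_k$, and let them define $\Psi^{(k)}$. Then draw
$$S^+\sim\Pi(\cdot\mid Z),\qquad S^-\sim\Pi(\cdot\mid-Z).$$

Finally, draw the agent's output from its conditional law given $(\mathcal H_k,\Psi^{(k)})$. This law depends neither on $S$ nor on the rule that chose the last context. Indeed, the likelihood of a history factors into a part involving $S$ and a part involving the agent's private randomness, so the two are conditionally independent given the history.

By construction, the history, context and output have the same joint law as in the actual run.

*Step 3: the claim holds for both alternatives.* Both $Z$ and $-Z$ are uniform given $\mathcal H_k$. Each pair $(S^\pm,\mathcal H_k)$ therefore has the law of $(S,\mathcal H_k)$. The conditional law of $\Psi^{(k)}$ given $(S^+,\mathcal H_k)$ is a rule allowed in Definition 3.1. So the claim is true for $\Theta_{S^+}$ with probability at least $0.95$. The same argument applies to $S^-$.

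*Step 4: the alternatives are far apart.* The expected divergence of the posterior from the uniform law is $I(S;\mathcal H_k)$. By Theorem A.1 and Jensen's inequality, the expected Hamming distance between $S^\pm$ and $\pm Z$ is at most $N\sqrt{3\gamma/2}$. By Markov's inequality, each of the two inequalities $\pm\langle S^\pm,Z\rangle\ge N/2$ fails with probability at most $0.01$.

Hoeffding's inequality on $1/4$-nets of the two unit spheres gives
$$\Pr\big[\|Z\|>8\sqrt p\big]\le9^{m+p}e^{-8p}\le0.01.$$

Thus, with probability at least $0.5-0.1-0.03>1/3$, we have $\iota=1$, the claim holds for both alternatives, and none of these three failures occurs. On this event, (3) gives
$$\pm\operatorname{tr}G^\pm\ge\frac{\eta N/2}{8\sqrt{Np}}=\frac{\eta\sqrt m}{16}.$$
Both norm bounds follow from $|\operatorname{tr}X|\le\sqrt m\|X\|_F$ for $m\times m$ matrices $X$. ∎

### A.3 Proof of Theorem 4.3

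In this section all implicit constants depend only on $\kappa$. We begin with a finite-horizon version of the perturbation argument of Simchowitz and Foster (2020).

**Lemma A.5.** *There is $e_0>0$, depending only on $\kappa$, with the following property. Let $M$ satisfy Assumption 4.1, and let $e=\|\widehat M-M\|_F\le e_0$. Run the policy $u_h=K_h(\widehat M)x_h+\sigma\xi_h$ on $M$. Then $\|K_h(\widehat M)x_h\|\lesssim\sqrt d$ always, and*
$$\operatorname{gap}\lesssim H(e^2+\sigma^2d'),\qquad\lambda_{\min}(\mathbb E\,y_hy_h^\top)\gtrsim\sigma^2\quad(2\le h<H).$$

*Proof.* Comparison with the zero policy gives $I\preceq P_h(M)\preceq\kappa^3I$. Consider $M_t=M+t(\widehat M-M)$ for $t\in[0,1]$, for as long as $\max_h\|P_h(M_t)\|\le2\kappa^3$. By (1),
$$\|K_h\|^2\le2\kappa^3,\qquad L_h^\top P_{h+1}L_h\preceq\Big(1-\frac1{2\kappa^3}\Big)P_h.$$
Products of consecutive $L_h$ therefore decay geometrically.

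Differentiate (1) in $t$. The terms in $\dot K_h$ cancel by optimality of $K_h$. With $N_h=\dot A+\dot BK_h$, this leaves
$$\dot P_h=L_h^\top\dot P_{h+1}L_h+N_h^\top P_{h+1}L_h+L_h^\top P_{h+1}N_h,\qquad\dot P_H=0.$$
Unrolling gives $\|\dot P_h\|_F\lesssim e$. For small $e_0$, continuity shows that the bound $2\kappa^3$ persists up to $t=1$. Differentiating the formula for $K_h$, and using $\Gamma_h\succeq I$, now gives $\|\widehat K_h-K_h(M)\|_F\lesssim e$, where $\widehat K_h=K_h(\widehat M)$.

With $A$, $B$ and $P_h$ taken at $M$, it follows that
$$\big\|P_{h+1}^{1/2}(A+B\widehat K_h)P_h^{-1/2}\big\|\le(1-\kappa^{-3})^{1/2}+O(e).$$
This is bounded away from one for small $e_0$. The closed loop is driven by the independent centered vectors $w_{h+1}+\sigma B\xi_h$. Hence $\|x_h\|\lesssim\sqrt d$ and $\|\mathbb E\,x_hx_h^\top\|\lesssim1$. The first bound controls the actions, and the second controls the gap through (2).

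Finally, for $h\ge2$ and any vectors $v,v'$,
$$\mathbb E(v^\top x_h+v'^\top u_h)^2\ge\|v+\widehat K_h^\top v'\|^2+\sigma^2\|v'\|^2\gtrsim\sigma^2(\|v\|^2+\|v'\|^2).\qquad∎$$

**Proof of Theorem 4.3.** Choose $\kappa_1$ so that clipping is inactive in the situation of Lemma A.5. Write $V_k=V^{(k)}$, and let $\mathbb E_k$ denote expectation given the past and the $k$-th context.

The actions always have norm $O(\sqrt d)$. Open-loop stability then gives $\|y_h\|^2,\|z_h\|^2\lesssim d$, so every episode costs $O(dH)$. Define
$$\Lambda_k=V_k^{-1/2}(V_{k+1}-V_k)V_k^{-1/2},\qquad g_k=\log\det(I+\Lambda_k).$$
Then $\operatorname{tr}\Lambda_k\lesssim dH\omega_k$ and $\sum_kg_k=\log\det V_{K+1}\lesssim p\ell$.

*Step 1: the certificates are true.* Put
$$\Xi_k=(\widehat\Theta^{(k)}-\Theta_*)V_k=\sum w_{h+1}z_h^\top-\Theta_*,\qquad X_k=\Xi_kV_k^{-1/2}.$$
Apply Theorem A.2 on a $1/2$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. With probability at least $1-\delta/(KH)$, we obtain $\|X_k\|^2\le\kappa'p\ell$ for all $k$, for a constant $\kappa'$.

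Call episode $k$ *good* if it is familiar and $\|X_k\|^2\le\kappa'p\ell$. This is determined before the episode is played. In a good episode,
$$e_k^2:=\|\widehat M-M_*^{(k)}\|_F^2\le\|X_k\|^2\omega_k\le\kappa'p\ell\,\omega_k.$$
Choose $\kappa_2$ so large that $\kappa'p\ell\tau\le e_0^2$ and $\operatorname{tr}\Lambda_k\le\omega_k/\tau$. Lemma A.5 then applies to every good episode. For large $\kappa_3$, the certificates of all good episodes and all unfamiliar episodes are true.

The remaining episodes occur only on an event of probability $\delta/(KH)$. They contribute $O(d)$ to both expectations in the theorem.

*Step 2: the sum of the certificates.* We use $g_k\ge\log(1+\operatorname{tr}\Lambda_k)$ and $\log(1+t)\ge t/2$ on $[0,1]$.

In an unfamiliar episode, $g_k\ge\frac\tau{2\omega_k}\operatorname{tr}\Lambda_k$, and $\mathbb E_k\,y_hy_h^\top\succeq I$ for $2\le h<H$. Hence $\mathbb E_kg_k\gtrsim H\tau$. The expected number of such episodes is $O(p\ell/(H\tau))$, so they contribute $O(b_0)$ to both expectations.

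In a familiar episode, $\operatorname{tr}\Lambda_k\le1$ and $g_k\ge\frac12\operatorname{tr}\Lambda_k$. If it is also good, Lemma A.5 gives $\mathbb E_kg_k\gtrsim\sigma^2H\omega_k$. Therefore
$$\mathbb E\sum_{k\text{ good}}H\omega_k\lesssim p\ell/\sigma^2,$$
which proves the bound on the certificates.

*Step 3: the regret.* We track $\Phi_k=\|X_k\|_F^2$, starting from $\Phi_1\le\kappa^2d$. A single transition replaces $(\Xi,V)$ by $(\Xi+wz^\top,V')$, where $V'=V+zz^\top$. In conditional expectation, it increases $\|\Xi V^{-1/2}\|_F^2$ by at most
$$d\,z^\top V'^{-1}z\le d\log(\det V'/\det V).$$
So every episode satisfies $\mathbb E_k\Phi_{k+1}\le\Phi_k+d\,\mathbb E_kg_k$.

Familiar episodes satisfy a stronger bound. Let $Y=\sum_hw_{h+1}z_h^\top V_k^{-1/2}$, summed over the episode. Since $\Lambda_k\preceq I$, we have $(I+\Lambda_k)^{-1}\preceq I-\Lambda_k/2$, and hence
$$\Phi_{k+1}=\big\|(X_k+Y)(I+\Lambda_k)^{-1/2}\big\|_F^2\le\|X_k+Y\|_F^2-\tfrac14\|X_k\Lambda_k^{1/2}\|_F^2+\tfrac12\|Y\|_F^2.$$
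The summands of $Y$ are martingale differences. Thus $\mathbb E_kY=0$ and $\mathbb E_k\|Y\|_F^2=d\,\mathbb E_k\operatorname{tr}\Lambda_k\le2d\,\mathbb E_kg_k$. Expanding $\|X_k\Lambda_k^{1/2}\|_F^2$, we obtain
$$\mathbb E_k\Phi_{k+1}\le\Phi_k+3d\,\mathbb E_kg_k-\tfrac14\,\mathbb E_k\sum_h\big\|(\widehat M-M_*^{(k)})y_h\big\|^2.$$
In a good episode, the last expectation is $\gtrsim\sigma^2He_k^2$ by Lemma A.5. Summing over all episodes and using $\Phi_{K+1}\ge0$ gives
$$\mathbb E\sum_{k\text{ good}}He_k^2\lesssim dp\ell/\sigma^2.$$
The gap of a good episode is $O(He_k^2+\sigma^2d'H)$. Adding the contributions of the other episodes from Steps 1 and 2 proves the regret bound. ∎
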